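# The edge density of the two-dimensional one-component plasma near Γ = 2: expansion to all orders, overshoot and oscillations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can, Forrester, Téllez and Wiegmann computed the edge density of the two-dimensional one-component plasma to first order in $\Gamma-2$, where $\Gamma$ is the coupling. For the soft disk we prove an asymptotic expansion of the density to every order in $\Gamma-2$. It holds on both sides of $\Gamma=2$, with a remainder uniform in the position and in the number $N$ of particles. Each coefficient has an edge limit, and we find its exact leading form inside the plasma: at large depth $y$, the $k$-th correction is asymptotic to an explicit positive multiple of $(-1)^{k+1}y^{-2k-1}e^{-2y^2/(2k+1)}$. It follows that for $\Gamma$ slightly above 2 and $N$ large the density overshoots its bulk value, by an amount that we determine asymptotically. The number of its oscillations about the bulk value exceeds any given number once $\Gamma>2$ is close enough to 2 and $N$ is large enough. Convergence of the series is not claimed.

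## 1 Introduction

In planar geometry and suitable units, the squared modulus of Laughlin's wave function [11] at filling $2/\Gamma$ is proportional to $|\Psi|^\Gamma$, where

$$\Psi(u_1,\dots,u_N)=\prod_{j<l}(u_l-u_j)\prod_{j}e^{-|u_j|^2/2},\qquad u_j\in\mathbb C. \tag{1.1}$$

For any $\Gamma>0$ this is the Boltzmann factor of the one-component plasma in the soft disk. The particles fill the disk $|z|\le\sqrt N$ with density $1/\pi$. We study the normalized density $R_N(z;\Gamma)=\pi\rho_{(1)}(z;\Gamma)$ near the edge of this disk, and write

$$\varepsilon=\Gamma/2-1,\qquad d(z)=\max(\sqrt N-|z|,0).$$

At $\Gamma=2$ the profile at $z=\sqrt N-y$ tends to the monotone function $c_0(y)=\frac12\operatorname{erfc}(-\sqrt2y)$. Simulations show an overshoot followed by damped oscillations when $\Gamma>2$; see [7] and its references.

The closest analytic work is that of Can, Forrester, Téllez and Wiegmann [5, 6], which builds on [10, 12]. They differentiate at $\Gamma=2$ for fixed $N$, and then let $N\to\infty$ under a hypothesis on the dominant terms of certain sums. The resulting correction $-(\Gamma-2)A(y)$ is positive for large $y$ and decays like $y^{-3}e^{-2y^2/3}$, from which they infer the overshoot. They give no remainder bound uniform in $N$. Such a bound is needed to draw a conclusion about large systems at fixed $\Gamma\ne2$.

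Later rigorous work gives upper bounds and equicontinuity for the density [1, 2, 13, 14], and treats the fluid phase for $\Gamma\le2$ by $\bar\partial$ estimates [4]. We know of no published proof of a uniform expansion at the edge, or of the oscillations of the profile.

After the preliminaries of Section 2, we prove in Section 3 that for every $m\ge1$

$$\Big|R_N(z;\Gamma)-\sum_{k<m}\varepsilon^kc_{k,N}(z)\Big|\le C_m|\varepsilon|^m\qquad(N\ge1,\ z\in\mathbb C,\ |\varepsilon|\le\tfrac14). \tag{1.2}$$

In Section 4 we show that each limit $c_k(y)=\lim_{N\to\infty}c_{k,N}(\sqrt N-y)$ exists, and that as $y\to\infty$

$$c_k(y)-\delta_{k,0}\sim\sigma_k(y):=(-1)^{k+1}\frac{(2k+1)^{2k+1/2}}{2^{k+1}\sqrt{2\pi}}\,\frac{e^{-2y^2/(2k+1)}}{y^{2k+1}}. \tag{1.3}$$

In the notation of [6], $c_1=-2A$, and the case $k=1$ agrees with the interior asymptote found there.

Section 5 draws the consequences. With $\Lambda=\log(1/|\varepsilon|)$, the $k$-th term dominates at depth $\sqrt{\tau\Lambda}$ when $k^2-\frac14<\tau<(k+1)^2-\frac14$. For small $\varepsilon>0$ the signs of these terms alternate, which produces the oscillations. We also find the height of the overshoot when $N\to\infty$ and then $\varepsilon\downarrow0$.

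We do not treat the cylinder, and we do not prove that $R_N$ has an edge limit at fixed $\Gamma\neq2$. The results apply to all its limit points.

## 2 Plasma and free fermion viewpoints

Put $dA=d^2z/\pi$, and on $\mathbb C^n$ use the measure $d\mathbf u=dA(u_1)\cdots dA(u_n)/n!$. With $\|\cdot\|_\Gamma$ the $L^\Gamma$ norm and $Z=\|\Psi\|_\Gamma^\Gamma$,

$$R_N(z;\Gamma)=Z^{-1}\int|\Psi(z,\mathbf u)|^\Gamma d\mathbf u .$$

Throughout, $|\varepsilon|\le\frac14$. The positive constants $C,\kappa$ may depend on the order of the expansion, but never on $N$, $z$ or $\varepsilon$.

The lowest Landau level $\mathcal H\subset L^2(dA)$ consists of the functions $F(u)=\tilde F(u)e^{-|u|^2/2}$ with $\tilde F$ entire. Its reproducing kernel is

$$K(u,w)=K_w(u)=e^{u\bar w-|u|^2/2-|w|^2/2},\qquad |K(u,w)|=e^{-|u-w|^2/2}.$$

Let $P$ project $\mathcal H$ onto those $F$ for which $\tilde F$ is a polynomial of degree less than $N$, and let $Q=1-P$. Then $q(z):=\|QK_z\|^2=1-R_N(z;2)$ is the probability that a Poisson variable of mean $|z|^2$ is at least $N$. The Chernoff bound and the central limit theorem give

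$$q(z)\le e^{-2d(z)^2},\qquad 1-q(z)\ge\kappa\ \text{ for }|z|\le\sqrt N. \tag{2.1}$$

In particular

$$|F(z)|\le\|F\|\,e^{-d(z)^2}\qquad(F\in Q\mathcal H). \tag{2.2}$$

Define on $\mathcal H$

$$T_xF(u)=\frac{F(u)-F(x)K_x(u)}{x-u},\qquad U_aF(u)=e^{-i\operatorname{Im}(u\bar a)}F(u+a).$$

The magnetic translations $U_a$ are unitary and $U_aT_{x+a}U_a^{-1}=T_x$. Since $T_0$ is a weighted shift in the monomial basis, with weights $-n^{-1/2}$, we have $\|T_x\|=1$.

By a *vector* we mean an element of $\bigwedge^n\mathcal H$ for some $n$. Vectors are bounded functions. On antisymmetric functions set

$$\psi(z)\Theta=\Theta(z,\cdot),\qquad \psi^*[F]\Theta(\mathbf u)=\sum_l(-1)^{l-1}F(u_l)\Theta(\hat{\mathbf u}_l),$$

where $\hat{\mathbf u}_l$ omits $u_l$, and $\psi(z)\Theta=0$ if $n=0$. Write $\psi^*(x)=\psi^*[K_x]$. The projected electric field is $J(x)=\bar x-\sum_lT_x^{(l)}$, where $T_x^{(l)}$ acts on the $l$-th variable.

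The operators $\psi$ anticommute among themselves, as do the $\psi^*$. On vectors, for $F\in\mathcal H$, the definitions give

$$\{\psi(z),\psi^*[F]\}=F(z),\qquad \psi^*[F]\Psi=\psi^*[QF]\Psi, \tag{2.3}$$

$$[J(x),\psi(z)]=\frac{\psi(z)-K(z,x)\psi(x)}{x-z},\qquad [J(x),\psi^*[F]]=-\psi^*[T_xF]. \tag{2.4}$$

We also need the action of $J(x)$ on $\Psi$.

**Lemma 1.** *Let $v_x=-QT_xQK_x/(1-q(x))$. Then*

$$J(x)\Psi=\psi(x)\psi^*[v_x]\Psi,\qquad v_x(x)=\mathcal E(x):=\frac1x\int_{|u|<|x|}q\,dA. \tag{2.5}$$

*If $|x|\le\sqrt N$, then $\|v_x\|\le Ce^{-d(x)^2}$ and $|\mathcal E(x)|\le Ce^{-2d(x)^2}$.*

*If $|x|=\sqrt N+s$ with $s>0$, then $|\mathcal E(x)|\le C(1+s)$. In this case $J(x)\Psi$ is also a superposition, of total weight at most $C(1+s)$, of $\Psi$ and of vectors $\psi(z)\psi^*[F]\Psi$ with $|z|=\sqrt N$, $F\in Q\mathcal H$, $\|F\|\le1$.*

Proof. We have

$$T_xF(u)=\frac{\tilde F(u)-\tilde F(x)}{x-u}e^{-|u|^2/2}+F(x)\tilde v(u),\qquad \tilde v(u)=e^{(|x|^2-|u|^2)/2}\int_0^{\bar x}e^{\xi(u-x)}d\xi .$$

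The first operator on the right lowers the degree of a polynomial, so its sum over all variables annihilates the determinant $\Psi$. As $\tilde v(x)=\bar x$, (2.3) gives

$$J(x)\Psi=\big(\tilde v(x)-\psi^*[\tilde v]\psi(x)\big)\Psi=\psi(x)\psi^*[Q\tilde v]\Psi .$$

Moreover $QT_xF=F(x)Q\tilde v$ for $F\in P\mathcal H$. Taking $F=PK_x$ and using $T_xK_x=0$ shows that $Q\tilde v=v_x$ and $\|v_x\|\le(1-q(x))^{-1/2}$. Expanding $e^{\xi u}$ in its power series gives the value of $v_x(x)$. The interior bounds and the exterior bound on $\mathcal E$ now follow from (2.1) and (2.2).

For exterior $x$ write $J(x)\Psi=\mathcal E(x)\Psi-\psi^*[v_x]\psi(x)\Psi$. For $F\in P\mathcal H$, apply the exterior Poisson formula to $\tilde F(u)u^{1-N}$. It expresses $\psi(x)\Psi$ as a superposition of the $\psi(z)\Psi$, $|z|=\sqrt N$, of total weight $\lambda$, where $\lambda^2=(|x|^2/N)^{N-1}e^{N-|x|^2}$. Now

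$$1-q(x)=\lambda^2\sum_{n<N}\Big(\frac N{|x|^2}\Big)^{N-1-n}\frac{N^ne^{-N}}{n!}\ge\frac{\kappa\lambda^2}{1+s},$$

because each summand with $N-1-n\le\sqrt N/(2+2s)$ is bounded below by a constant times $N^{-1/2}$. Hence $\lambda\|v_x\|\le C\sqrt{1+s}$. Reordering by (2.3) completes the proof. □

A *word* is a product of letters $\psi(x)$, $\psi^*(x)$, $J(x)$. Words map vectors to vectors. The following is the only microscopic estimate on the plasma at $\Gamma\ne2$ that we need. It is proved in Appendix A.

**Lemma 2.** *Let $\mathcal B$ be a word whose letters lie within distance $r\ge2$ of $z$. Then $\|\mathcal B\psi(z)\Psi\|_\Gamma\le Cr^C\|\Psi\|_\Gamma$, where $C$ depends only on the length of $\mathcal B$.*

## 3 Uniform expansion of the density about Γ = 2

### 3.1 Introductory remarks

Differentiation in $\Gamma$ produces cumulants of the total energy, which is extensive and of long range. To avoid them we write $|\Psi|^\Gamma=\Psi\cdot\overline\Psi|\Psi|^{2\varepsilon}$ and let operators act on the first factor only. For a list $\mathbf w\in\mathbb C^n$ and a function $\Theta$ of $N-n$ variables, put

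$$\langle\mathbf w|\Theta\rangle=Z^{-1}\int\big(\overline\Psi|\Psi|^{2\varepsilon}\big)(\mathbf w,\mathbf u)\,\Theta(\mathbf u)\,d\mathbf u,$$

with value zero if $n>N$. Then

$$R_N(z;\Gamma)=\langle z|\psi(z)\Psi\rangle,\qquad \langle\mathbf w|\psi^*[F]\Theta\rangle=\int F(x)\langle\mathbf w,x|\Theta\rangle\,dA(x). \tag{3.1}$$

Hölder's inequality gives

$$|\langle\mathbf w|\Theta\rangle|\le Z^{-1}\|\psi(w_n)\cdots\psi(w_1)\Psi\|_\Gamma^{\Gamma-1}\,\|\Theta\|_\Gamma. \tag{3.2}$$

### 3.2 An exact recursion

With $E_1(s)=\int_s^\infty e^{-t}dt/t$, introduce

$$f_w(x)=\frac{K_w(x)}{x-w},\qquad g_w(x)=\frac{K_w(x)}{\bar x-\bar w},\qquad h_w(x)=-K_w(x)\,e^{|x-w|^2}E_1(|x-w|^2).$$

Part (i) of the next lemma expresses the familiar fact that the filled level is the only antisymmetric lowest level state with its angular momentum. Rotation invariance is used in a similar way in [4]. The kernel $g_w$ is that of the weighted Cauchy–Pompeiu formula [3].

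**Lemma 3.** *Let $\Theta$ be a vector with the appropriate number of variables.*

*(i) $\langle\emptyset|\Theta\rangle$ does not depend on $\varepsilon$.*

*(ii) For lists with distinct entries,*

$$\langle\mathbf w,w|\Theta\rangle=\langle\mathbf w|\psi^*(w)\Theta\rangle+\varepsilon\int g_w(x)\,\mathcal G(x)\,dA(x), \tag{3.3}$$

$$\langle\mathbf w|\psi^*[f_w]\Theta\rangle=\varepsilon\int h_w(x)\,\mathcal G(x)\,dA(x), \tag{3.4}$$

*where $w$ is arbitrary in (3.4), and*

$$\mathcal G(x)=\Big\langle\mathbf w,x\,\Big|\Big(J(x)+\psi^*[f_x]\psi(x)-\sum_i\frac1{x-w_i}\Big)\Theta\Big\rangle. \tag{3.5}$$

Proof. (i) By antisymmetry $\Theta=S\Psi$ with $S$ entire. The measure $|\Psi|^\Gamma d\mathbf u$ is invariant under $\mathbf u\mapsto e^{i\theta}\mathbf u$. Averaging over $\theta$ gives $\langle\emptyset|\Theta\rangle=S(0)$.

(ii) Fix a generic $\mathbf u$ and let $\phi(x)=(\overline\Psi|\Psi|^{2\varepsilon})(\mathbf w,x,\mathbf u)$. This function is continuous and has Gaussian decay. It is smooth except at the $w_i$ and $u_l$, where its gradient is $O(\mathrm{distance}^{-1/2})$. With $\partial$ the holomorphic derivative in $x$,

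$$(\partial+\bar x/2)\phi=-\varepsilon G\phi,\qquad G=\bar x-\sum_i\frac1{x-w_i}-\sum_l\frac1{x-u_l}.$$

Since $(\partial-\bar x/2)K_w=(\bar w-\bar x)K_w$, we have as distributions relative to $dA$

$$(\partial-\bar x/2)g_w=\delta_w-K_w,\qquad(\partial-\bar x/2)h_w=f_w .$$

Integration by parts therefore gives

$$\phi(w)-\int K_w\phi\,dA=\varepsilon\int g_wG\phi\,dA,\qquad \int f_w\phi\,dA=\varepsilon\int h_wG\phi\,dA.$$

Multiply by the bounded function $\Theta(\mathbf u)$, integrate over $\mathbf u$, and use (3.1). Finally, $F(u)/(x-u)=T_xF(u)-F(x)f_x(u)$ for $F\in\mathcal H$. Applied in each variable, this identifies $G\Theta$ with the function in (3.5). □

**Proposition 1.** *There are functions $c_{k,N}$, independent of $\varepsilon$ and bounded uniformly in $N$ and $z$ for each $k$, such that (1.2) holds for every $m\ge1$.*

Proof. Start from $\langle z|\psi(z)\Psi\rangle$ and iterate Lemma 3(ii). Every bracket that occurs has the form $\langle\mathbf w|\Theta\rangle$ or $\langle\mathbf w|\psi^*[f_w]\Theta\rangle$, with $\Theta=\mathcal B\psi(z)\Psi$ for a word $\mathcal B$. Apply (3.3) to the first form when the list is nonempty, and (3.4) to the second. Stop on reaching $\langle\emptyset|\Theta\rangle$ or the power $\varepsilon^m$.

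Each step either shortens the list or raises the power of $\varepsilon$. So the process ends, with a number of terms depending only on $m$. Let $\varepsilon^kc_{k,N}(z)$ be the sum of the terms carrying $\varepsilon^k$, $k<m$. By Lemma 3(i), $c_{k,N}$ does not depend on $\varepsilon$.

A term carrying $\varepsilon^k$, $k\le m$, is an integral over points $x_1,\dots,x_k$, numbered in order of appearance. Put $x_0=z$ and

$$L_j=2+\operatorname{diam}\{x_0,\dots,x_j\}+\max_{i<l\le j}\log_+\frac1{|x_i-x_l|},\qquad L_0=2.$$

By (3.1), (3.2) and Lemma 2, the final bracket is at most $CL_k^C$ in modulus.

The variable $x_j$ enters through a factor $g_a(x_j)$ or $h_a(x_j)$, possibly divided by $x_j-b$. Here $a$ and $b$ are earlier points. In the case of $g$ they are different, because $a$ has just left the list. Since $e^sE_1(s)\le\log(1+1/s)$, the factor is bounded by

$$\omega_j=e^{-\delta|x_j-a|^2/2}\Big(1+\frac1{|x_j-b|}\Big)\times\Big\{\frac1{|x_j-a|}\ \text{ or }\ \log\big(1+|x_j-a|^{-2}\big)\Big\} \tag{3.6}$$

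with $\delta=1$, the term in $b$ being omitted when absent. Two distinct singularities of order one produce only a factor $1+\log_+(1/|a-b|)$ on integration. Thus for any $\delta>0$ and $p\ge0$,

$$\int\omega_jL_j^p\,dA(x_j)\le C_{\delta,p}L_{j-1}^{p+1}. \tag{3.7}$$

Integrating over $x_k,x_{k-1},\dots,x_1$ in turn shows that every term converges absolutely and is at most $C|\varepsilon|^k$. □

The $c_{k,N}$ are necessarily the Taylor coefficients of $R_N$ at $\varepsilon=0$. In particular $c_{0,N}=1-q$, and $c_{1,N}$ is the finite $N$ correction of [12].

## 4 Corrections of every order to the scaled edge density

### 4.1 Diagrams

To evaluate $c_{k,N}(z)$, we use (2.3)–(2.5) after each step of the recursion to bring the vector to a combination of vectors

$$\psi(z_1)\cdots\psi(z_n)\,\psi^*[F_1]\cdots\psi^*[F_l]\,\Psi,\qquad F_j\in Q\mathcal H. \tag{4.1}$$

At the end $n=l$, and the bracket, computed at $\varepsilon=0$, equals $\pm\det[F_j(z_i)]$.

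Call the $z_i$ *holes* and the $F_j$ *orbitals*. Call the entries of the list, and any factor $\psi^*[f_w]$, *particles*. We record each resulting term by a diagram. Its vertices are $x_0=z,x_1,\dots,x_k$ and one further vertex, the *ground*. Initially there are one particle and one hole at $x_0$. Up to sign, the possible events are as follows.

**(a)** A particle at $w$ moves to a new vertex $x$, with factor $g_w(x)$ or $h_w(x)$. We draw a *tree line* from $w$ to $x$. According to the term chosen in (3.5) and (2.4), $x$ has one of four types.

- *Type I.* A hole at $z'$ with $|x-z'|\ge1$ jumps to $x$, with factor $-K(z',x)/(x-z')$. We draw a line for the jump.
- *Type II.* The term $\psi^*[f_x]\psi(x)$ creates a particle and a hole at $x$.
- *Type III.* $J(x)$ reaches $\Psi$ and creates a hole at $x$ and the orbital $v_x$. We link $x$ to the ground.
- *Type 0.* No edge is drawn. This covers the factor $1/(x-w_i)$, the factor $1/(x-z')$ from a hole with $|x-z'|\ge1$, and the replacement of an orbital $F$ by $QT_xF$. It also covers the whole commutator with a hole having $|x-z'|<1$. By Cauchy's formula that commutator is an average of $\psi$ over the circle of radius 2 about $x$, with bounded weight. We regard this hole as shifted by at most 3 but attached to the same vertex as before.

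**(b)** A list entry $w$ becomes $\psi^*(w)$. Either it fills a hole $z'$, with factor $K(z',w)$, and we draw a line; or it becomes the orbital $QK_w$, and we link $w$ to the ground.

**(c)** Each hole left at the end is linked to the ground.

The tree lines connect $x_0,\dots,x_k$. The vertex $x_0$ and vertices of type 0 have degree 2, and the other $x_j$ have degree 4.

Under a translation, each factor $K$, $g$, $h$ or $F_j(z_i)$ acquires a phase from each of its two ends, and the phases cancel at every vertex. So a diagram keeps its value if all points are translated by $-a$ and $Q$ is replaced by $U_aQU_a^{-1}$.

### 4.2 The edge limit

**Proposition 2.** *For each $k$, $c_{k,N}(\sqrt N-y)$ converges to a continuous function $c_k(y)$, locally uniformly for $y\in\mathbb R$. Hence for $|\varepsilon|\le\frac14$, all $y$ and all $m\ge1$,*

$$\limsup_{N\to\infty}\Big|R_N(\sqrt N-y;\Gamma)-\sum_{k<m}\varepsilon^kc_k(y)\Big|\le C_m|\varepsilon|^m. \tag{4.2}$$

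Proof. Let $y_N\to y$ and $a=\sqrt N-y_N$. By the standard edge limit of the Ginibre kernel [8, §15.3], the kernel of $U_aQU_a^{-1}$ converges pointwise to

$$\tfrac12K(u,w)\operatorname{erfc}\big((2y-u-\bar w)/\sqrt2\big).$$

This is the kernel of an orthogonal projection, namely the Bargmann transform of multiplication by the indicator of a half line. Projections that converge weakly to a projection converge strongly.

For fixed $x_j-a$, the numbers $1-q(x_j)$ have positive limits. All translated orbitals therefore converge in norm, and the final determinants converge. The other factors do not depend on $N$. The bound $CL_k^C\prod_j\omega_j$ from the proof of Proposition 1 permits dominated convergence.

The limit depends on $y$ and not on the sequence $y_N$, which gives continuity and local uniformity. Now (4.2) follows from (1.2). □

### 4.3 Asymptotic form inside the droplet

For a diagram and numbers $t_0,\dots,t_k\ge0$, define

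$$\mathcal C(t)=\frac12\sum_{\text{lines }x_ix_j}(t_i-t_j)^2+\sum_{\text{ground links at }x_j}t_j^2 ,$$

with tree lines included. This is the energy of an electrical network. Call a diagram a *chain* if its edges consist of two lines between $x_{j-1}$ and $x_j$ for each $j$, and two ground links at $x_k$.

**Lemma 4.** *For each $k\ge1$ there is $\gamma_k>0$ with the following property. Every diagram with a ground link satisfies $\mathcal C(t)\ge2t_0^2/(2k+1)$. If it is not a chain, or if some $t_j=0$, then $\mathcal C(t)\ge(2/(2k+1)+\gamma_k)t_0^2$.*

Proof. By homogeneity take $t_0=1$. The graph is connected and all its degrees are even, so every cut has at least two edges. By Menger's theorem there are two edge-disjoint simple paths from $x_0$ to the ground. By Cauchy–Schwarz, a path with $n\le k$ lines and one ground link contributes at least $1/(2n+1)$. This proves the first bound.

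Equality requires both paths to visit every vertex, with $t$ equal to $1-2i/(2k+1)$ after $i$ steps. These values are positive and distinct, so the two paths visit the vertices in the same order. The degree bounds leave no other edges. Each $x_j$, $j\ge1$, is joined to an earlier vertex, so the order is $x_0,\dots,x_k$ and the diagram is a chain.

In the remaining cases the minimum of $\mathcal C$, which is attained, is strictly larger. There are only finitely many graphs. □

The chains will be summed by the following recursion. Put $a_0=-q$, $b_0=\mathcal E$, and

$$a_{j+1}(z)=\int\frac{e^{-|D|^2}}{\bar D}\,\mu_j(z,D)\,dA(D),\qquad b_{j+1}(z)=-\int E_1(|D|^2)\,\mu_j(z,D)\,dA(D), \tag{4.3}$$

where

$$\mu_j(z,D)=b_j(z+D)-\frac{\chi_{|D|\ge1}}{D}\,a_j(z+D).$$

**Lemma 5.** *For each $k\ge1$ there is $\gamma'_k>0$ such that, for all $N$ and $|z|\le\sqrt N$,*

$$|c_{k,N}(z)|\le Ce^{-d(z)^2/(2k+1)},\qquad |c_{k,N}(z)-a_k(z)|\le Ce^{-(2/(2k+1)+\gamma_k')d(z)^2}. \tag{4.4}$$

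Proof. First consider a diagram with a ground link, and put $t_j=d(x_j)$. Where a type III vertex $x_j$ lies outside the disk, use the exterior representation of Lemma 1, whose weight is at most $CL_k$. Its hole lies on the circle $|z'|=\sqrt N$, and we attach it to $x_j$. Its multiple of $\Psi$ is recorded as two ground links at $x_j$, which cost nothing since $t_j=0$. In all cases the depth of a hole then differs from that of its vertex by at most $3k$.

Each line carries the Gaussian factor $|K|$, and $d$ is 1-Lipschitz. By (2.1), (2.2), Lemma 1 and $\|QT_x\|\le1$, each ground link carries a factor $Ce^{-d^2}$, with $d$ the depth of the vertex or hole concerned. Reserve a fraction $\delta\in(0,1)$ of the exponent of each tree line. On the other edges, use the same fraction to absorb the shifts of the holes. The integrand is then at most

$$C_\delta L_k^C\,e^{-(1-\delta)\mathcal C(t)}\prod_j\omega_j .$$

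By (3.7), its integral over any region is at most $C_\delta\exp(-(1-\delta)\inf\mathcal C)$, the infimum being over that region.

By Lemma 4, all diagrams with a ground link obey the first bound in (4.4). For small $\delta$, all contributions except those of chains with every vertex inside the disk are also bounded by the right side of the second.

Next consider the diagrams without a ground link. They do not involve $Q$, so their sum $\beta_k$ is independent of $N$ and, by translation, of $z$. For each fixed $\Gamma>0$, the measure $R_N(\sqrt N z;\Gamma)\,dA(z)$ converges weakly to $dA$ on the unit disk [9]. Average (1.2) over $|z|<\sqrt N/2$ and let $N\to\infty$. This gives $\sum_{1\le k<m}\beta_k\varepsilon^k=O(|\varepsilon|^m)$ for every $m$, so $\beta_k=0$ for $k\ge1$.

It remains to sum the chains. They have no vertex of type 0. Type III can occur only at $x_k$. Type II cannot occur there, since its new particle must move to a further vertex. By induction on $j$, the two lines from $x_{j-1}$ to $x_j$ carry one particle and one hole, and the particle's line is the tree line. There are two cases.

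- If $x_j$ has type I, the hole jumps to $x_j$. A list entry and a hole then continue from $x_j$, as they did from $x_0$.
- Otherwise the list entry at $x_j$ fills the hole at $x_{j-1}$, and the pair created at $x_j$ continues. The filling contracts two letters across an even number of fermion operators, so it has sign $+$.

With $D=x_j-x_{j-1}$, the two lines together give $e^{-|D|^2}/\bar D$ for a tree line $g$, and $-E_1(|D|^2)$ for a tree line $h$. Type I supplies the additional factor $-\chi_{|D|\ge1}/D$.

At $x_k$, type I ends in $-\psi(x_k)\psi^*[QK_{x_k}]\Psi$, with bracket $-q(x_k)$. Type III ends in $\psi(x_k)\psi^*[v_{x_k}]\Psi$, with bracket $\mathcal E(x_k)$. This is exactly the integrand obtained by iterating (4.3). Its integral over configurations with a vertex outside the disk is within the second bound, by Lemmas 1 and 4 as above. □

**Proposition 3.** *The asymptotic formula (1.3) holds for every $k\ge0$.*

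Proof. The case $k=0$ is the usual expansion of erfc. For $k\geq1$, let $N\to\infty$ in (4.3) and (4.4) with $z=\sqrt N-y$. By dominated convergence, $a_j$ and $b_j$ become functions of the signed depth $t$. They satisfy (4.3) with $z+D$ replaced by $t=y-\operatorname{Re}D$, and with initial values

$$a_0(t)=-\tfrac12\operatorname{erfc}(\sqrt2t),\qquad b_0(t)=\int_t^\infty\operatorname{erfc}(\sqrt2s)\,ds .$$

All these functions are $O(1+|t|)$ on $\mathbb R$. By (4.4) it suffices to prove that, as $t\to\infty$,

$$a_j(t)\sim\sigma_j(t),\qquad b_j(t)\sim-\frac{2j+1}{2t}\,\sigma_j(t). \tag{4.5}$$

This holds for $j=0$. Assume it for $j$. The exponent governing (4.3) is then $|D|^2+2(y-\operatorname{Re}D)_+^2/(2j+1)$. Its minimum is $2y^2/(2j+3)$, attained at

$$D_*=\frac{2y}{2j+3},\qquad t_*=y-D_*=\frac{(2j+1)y}{2j+3}.$$

The exponent exceeds its minimum by at least $|D-D_*|^2$, so the region $|D-D_*|>\sqrt y$ is negligible. In the remaining region $\mu_j\sim-2\sigma_j(t)/D_*$, because $(2j+1)/(2t_*)=1/D_*$. The Gaussian integral gives

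$$a_{j+1}(y)\sim-\frac2{D_*^2}\sqrt{\frac{2j+1}{2j+3}}\;e^{-D_*^2}\sigma_j(t_*)=\sigma_{j+1}(y).$$

Since $E_1(s)\sim e^{-s}/s$, also $b_{j+1}(y)\sim-a_{j+1}(y)/D_*$. This is (4.5) for $j+1$. □

## 5 Overshoot and oscillations inside the droplet for Γ near 2

Later coefficients decay more slowly in $y$, so each in turn dominates as the depth increases. Recall that $\Lambda=\log(1/|\varepsilon|)$.

**Corollary 1.** *Fix an integer $k\ge0$ and $\tau>0$ with $k^2-\frac14<\tau<(k+1)^2-\frac14$, and put $y=\sqrt{\tau\Lambda}$. Then*

$$\lim_{\varepsilon\to0}\ \limsup_{N\to\infty}\left|\frac{R_N(\sqrt N-y;\Gamma)-1}{\varepsilon^k\sigma_k(y)}-1\right|=0. \tag{5.1}$$

*In particular, for every $M$ there is $\Gamma_M>2$ such that, for $2<\Gamma<\Gamma_M$ and $N\ge N_0(\Gamma,M)$, the function $R_N-1$ changes sign at least $M$ times along a radius.*

Proof. By Proposition 3, the $j$-th term in the expansion of $R_N-1$ has modulus $|\varepsilon|^{\,j+2\tau/(2j+1)+o(1)}$. From $j$ to $j+1$ the exponent changes by $1-\tau/((j+1)^2-\frac14)$, so it has a strict minimum at $j=k$. Taking $m>k+2\tau$ in (4.2) gives (5.1).

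For $\varepsilon>0$ the sign of $\varepsilon^k\sigma_k$ is $(-1)^{k+1}$. Apply (5.1) with $k=0,\dots,M$. □

**Corollary 2.** *As $\varepsilon\downarrow0$, both the upper and the lower limit as $N\to\infty$ of $\max_zR_N(z;\Gamma)$ have the form*

$$1+(1+o(1))\,\frac{4\cdot3^{1/4}}{\sqrt\pi}\,\frac{\varepsilon^{3/2}}{\log^2\varepsilon}. \tag{5.2}$$

*As $\varepsilon\uparrow0$, both are $1+O(|\varepsilon|^m)$ for every $m$.*

Proof. Outside the disk, Proposition 1 gives $R_N\le\frac12+o(1)+C|\varepsilon|$ as $N\to\infty$. Inside it, rotation invariance, Proposition 2, (2.1) and (4.4) show that $c_{k,N}(z)-c_k(d(z))\to0$ uniformly. So both limits lie within $O(|\varepsilon|^m)$ of

$$\sup_{y\ge0}\ \sum_{k<m}\varepsilon^kc_k(y).$$

Let $\varepsilon<0$. By (1.3), all terms $\varepsilon^k(c_k-\delta_{k,0})$, $k<m$, are negative for $y\ge y_0(m)$. On $[0,y_0]$ their sum is negative for small $|\varepsilon|$. The supremum is therefore 1.

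Let $\varepsilon>0$ and take $m=2$. Put $y_*^2=\frac34\Lambda$, and fix a small $\eta>0$. For small $\varepsilon$, the function $c_0-1+\varepsilon c_1$ is negative when $y^2\le(1-\eta)y_*^2$. It is $O(\varepsilon^{(3+\eta)/2})$ when $y^2\ge(1+\eta)y_*^2$. In between it equals $-\alpha s^3+\beta s$, where $s=e^{-2y^2/3}$ and, up to factors $1+O(\eta)+o(1)$,

$$\alpha=\frac1{2\sqrt{2\pi}\,y_*},\qquad \beta=\frac{(3/2)^{5/2}\varepsilon}{\sqrt\pi\,y_*^3}.$$

For constant $\alpha,\beta$ of this size the maximum is $2(\beta/3)^{3/2}\alpha^{-1/2}$. It is attained at $s^2=\beta/(3\alpha)$, which lies in the range considered. Letting $\varepsilon\to0$ and then $\eta\to0$ gives (5.2). □

## Appendix A

Here we prove Lemma 2. The use of weighted Lagrange polynomials follows [1, 2]. The uniform bound on $R_N$ obtained along the way is due to Thoma [13]; we include a short proof.

For a configuration $\mathbf u$ let

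$$n_x=\#\{l:|u_l-x|\le1\},\qquad G_x=\bar x-\sum_{|u_l-x|>1}\frac1{x-u_l},\qquad W_z=2+\sup_x\frac{n_x+|G_x|}{(1+|x-z|)^2}.$$

Adding or removing a point changes $W_z$ by at most 1, and so by a bounded factor. Since $F/K_x$ is entire, subharmonicity gives

$$|F(x)|^\Gamma\le C\int_{|u-x|\le1}|F|^\Gamma dA\qquad(F\in\mathcal H). \tag{A.1}$$

*Moments of $W_z$.* For $\mathbf u\in\mathbb C^{N-1}$ with $\Psi(z,\mathbf u)\ne0$, put

$$Y=\int\left|\frac{\Psi(x,\mathbf u)}{\Psi(z,\mathbf u)}\right|^\Gamma e^{-|x-z|^2}dA(x),\qquad \ell(x)=e^{-\bar z(x-z)}\prod_l\frac{x-u_l}{z-u_l}.$$

Then $\ell(z)=1$ and $|\ell(x)|=|\Psi(x,\mathbf u)/\Psi(z,\mathbf u)|\,e^{|x-z|^2/2}$. By (A.1) we have $Y\ge\kappa$, and for $\rho\ge1$

$$\log|\ell(x)|\le M_\rho:=C(\rho^2+\log(2+Y))\qquad(|x-z|\le\rho).$$

By Jensen's formula, at most $CM_\rho$ of the $u_l$ lie within $\rho/2$ of $z$. Landau's lemma [15, §3.9, Lemma α] states that under the last bound

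$$\Big|\frac{\ell'(x)}{\ell(x)}-\sum_{|u_l-z|\le\rho/2}\frac1{x-u_l}\Big|\le\frac{CM_\rho}\rho\qquad(|x-z|\le\rho/4).$$

Take $\rho=4(1+|x-z|)$. Since $\ell'/\ell=-\bar z+\sum_l(x-u_l)^{-1}$, we obtain $n_x+|G_x|\le CM_\rho$. Thus $W_z\le C\log(2+Y)$, and so $e^{\kappa W_z}\le CY$. With $S=\sup_xR_N(x;\Gamma)<\infty$ it follows that

$$Z^{-1}\int e^{\kappa W_z(\mathbf u)}|\Psi(z,\mathbf u)|^\Gamma d\mathbf u\le C\int R_N(x;\Gamma)e^{-|x-z|^2}dA(x)\le CS. \tag{A.2}$$

Integrate (A.2) over $|z-a|\le1$, where $n_a(\mathbf u)\le4W_z(\mathbf u)$. With $\mathbb E$ the average in the $N$-particle plasma, this gives $\mathbb E[n_ae^{\kappa n_a/4}]\le CS$. Also $R_N(a;\Gamma)\le C\,\mathbb En_a$ by (A.1). Jensen's inequality and a supremum over $a$ yield $Se^{\kappa'S}\le CS$, so $S\le C$.

Writing $\|\Theta\|_{(p)}=\|W_z^p\Theta\|_\Gamma$, we conclude from (A.2) that

$$\|\psi(z)\Psi\|_{(p)}\le C_p\|\Psi\|_\Gamma\qquad\text{for all }p\ge0. \tag{A.3}$$

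*Action of the letters.* Let $|x-z|\le r+2$. Each of $n_x$, $|G_x|$ and $\sum_le^{-|u_l-x|^2/2}$ is at most $Cr^2W_z$. For a vector $\Theta$, (A.1) gives

$$\|\psi(x)\Theta\|_{(p)}^\Gamma\le C_p\int n_xW_z^{p\Gamma}|\Theta|^\Gamma d\mathbf u\le C_pr^2\|\Theta\|_{(p+1)}^\Gamma. \tag{A.4}$$

Next let $\mathcal S_x\Theta(\mathbf u)=\sum_le^{-|u_l-x|^2/2}|\Theta(\hat{\mathbf u}_l)|$. Hölder's inequality for the sum gives

$$(\mathcal S_x\Theta)^\Gamma\le(Cr^2W_z)^{\Gamma-1}\sum_le^{-|u_l-x|^2/2}|\Theta(\hat{\mathbf u}_l)|^\Gamma .$$

On integration,

$$\|\psi^*(x)\Theta\|_{(p)}\le\|\mathcal S_x\Theta\|_{(p)}\le C_pr^2\|\Theta\|_{(p+1)}. \tag{A.5}$$

Finally, for $F\in\mathcal H$,

$$\Big|T_xF(u)-\chi_{|u-x|>1}\frac{F(u)}{x-u}\Big|\le Ce^{-|u-x|^2/2}\int_{|x'-x|\le2}|F(x')|\,dA(x').$$

For $|u-x|\le1$ this is Cauchy's estimate for $F/K_x$. Otherwise it follows from the definition of $T_x$ and the mean value property. Hence

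$$|J(x)\Theta|\le|G_x\Theta|+C\int_{|x'-x|\le2}\mathcal S_x\psi(x')\Theta\,dA(x').$$

For $|x-z|\le r$, (A.4) and (A.5) now give $\|J(x)\Theta\|_{(p)}\le C_pr^4\|\Theta\|_{(p+2)}$.

Applying these three bounds to the letters of $\mathcal B$ in turn, and then (A.3), proves Lemma 2. □
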